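# The maximum 2D subarray polytope: integer facets with right-hand side 1 and facets with exponential coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2D subarray polytope is the convex hull of the origin and the incidence vectors of the rectangles in an $m\times n$ grid. We prove that a valid inequality with integer coefficients and right-hand side 1 induces a facet if and only if every pixel lies in a rectangle satisfying it with equality. This extends a sufficient condition of Koch and Marenco for coefficients in $\{-1,0,1\}$, proves the converse that they left open, and yields an explicit list of all facets for two rows. With three rows and enough columns, every rational number in $[-3,1]$ occurs as the ratio of a facet coefficient to the right-hand side. For $3\le m\le n$ and $n\ge 26$, the largest coefficient of a facet in lowest integer terms and the number of facets are both $2^{\Theta(mn)}$.

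*Keywords:* maximum subarray problem, integer programming, facets

## 1. Introduction

This work concerns the facets of the polytope $P^\square_{m,n}$ associated with finding a contiguous submatrix of largest sum in an $m\times n$ matrix. Koch and Marenco [1] introduced this polytope because its optimization problem is the pricing step of a column generation method for rectilinear picture compression. The one-row case had been described completely by Dahl [2].

The main facet criterion of Koch and Marenco [1, Theorem 6] applies to valid inequalities $\pi x\le 1$ with coefficients in $\{-1,0,1\}$. It has three hypotheses.

- **(H1)** The coefficients add up to 1.
- **(H2)** Each pixel with coefficient 0 spans, together with some pixel with coefficient 1, a rectangle containing no other nonzero coefficient.
- **(H3)** The pixels with coefficient $-1$ are covered by a list of rectangles of sum 1, each containing exactly one such pixel that is absent from its predecessors.

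They checked by computer that, given (H1) and (H2), condition (H3) is necessary in the $3\times5$, $4\times4$ and $3\times6$ grids, and they left the general case open. They also asked whether the normalized integer coefficients of all facets lie in $\{-3,\dots,4\}$.

We replace this criterion by a characterization that holds for all integer vectors $\pi$. If $\pi x\le1$ is valid, then the dimension of its face is one less than the number of pixels covered by rectangles of sum 1 (Theorem 1). Consequently, (H1) alone is sufficient, and (H3) is necessary even without (H1) and (H2). For two rows, this gives all the facets (Theorem 2).

We then answer the question on coefficients in the negative. The ratios of coefficients to positive right-hand sides fill $\mathbb Q\cap[-3,1]$ already in three-row grids (Theorem 3). For $3\le m\le n$ and $n\ge26$, we determine the largest coefficient and the number of facets up to a constant factor in the exponent (Theorems 4 and 5).

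Related results come from radiation therapy planning. Engel [3] studied the decomposition of a nonnegative matrix into rectangles with minimum total weight. The dual feasible region of this linear program is the polyhedron $Q_{m,n}$ used below. He showed that integer matrices with two rows have integral optimal decompositions, and that this fails in general. Kalinowski [4] proved that binary matrices always have them. For the connected subgraph polytope, Wang, Buchanan and Butenko [5] determined when the separator and indegree inequalities, both with right-hand side 1, induce facets. Our criterion applies to that polytope as well.

Section 2 fixes the notation for the problem, and Section 3 collects basic properties of the polytope. Section 4 contains the results on facets. Section 5 derives recognition and separation procedures, and Section 6 lists the questions that remain.

## 2. The maximum 2D subarray problem

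Write $[a,b]=\{a,\dots,b\}$, and let $G=[1,m]\times[1,n]$ be the set of *pixels*. A *rectangle* is a set $I\times J\subseteq G$, where $I$ and $J$ are nonempty intervals. The *weight* of $S\subseteq G$ in a matrix $\pi\in\mathbb R^{m\times n}$ is $\pi(S)=\sum_{p\in S}\pi_p$. The maximum 2D subarray problem asks for a rectangle of largest weight.

We call $\pi$ *admissible* if every rectangle has weight at most 1. In this case, a rectangle is *tight* if its weight is 1, and a pixel is *covered* if it lies in a tight rectangle.

For an interval $I$ of rows, let $w^I$ be the sequence of column sums $w^I_j=\pi(I\times\{j\})$. The recursion of Kadane (see [6]) is

$$s_I(0)=0,\qquad s_I(j)=\max\{0,\;s_I(j-1)+w^I_j\}\quad (j=1,\dots,n). \tag{1}$$

We call the vector $s(j)=(s_I(j))_I$ the *state* after column $j$.

**Lemma 1.** *The following are equivalent:*

*(a) $\pi$ is admissible;*

*(b) $s_I(j)\le1$ for all $I$ and $j$;*

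*(c) there are numbers $z_I(j)\in\mathbb R$ with $0\le z_I(j)\le1$ for $0\le j\le n$ and $w^I_j\le z_I(j)-z_I(j-1)$ for $1\le j\le n$, for every $I$.*

*Proof.* By induction, $s_I(j)$ is the maximum of 0 and the weights of the rectangles $I\times[a,j]$. Thus (a) implies (b). Taking $z=s$ shows that (b) implies (c). Under (c), we have $\pi(I\times[a,b])\le z_I(b)-z_I(a-1)\le1$. $\square$

## 3. The 2D subarray polytope

**Definition 1.** *Let $\chi^R$ be the incidence vector of a rectangle $R$. We set*

$$P^\square_{m,n}=\operatorname{conv}\big(\{\mathbf 0\}\cup\{\chi^R: R\text{ is a rectangle}\}\big),$$

*and we denote by $Q_{m,n}$ the polyhedron of admissible $m\times n$ matrices.*

Thus $\pi x\le1$ is valid for $P^\square_{m,n}$ exactly when $\pi\in Q_{m,n}$. We write $F^\pi$ for the face it induces. The polyhedron $Q_{m,n}$ is pointed, because its constraints include $\pi_p\le1$ for all $p$. The next statement is the usual polarity correspondence.

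**Proposition 1.** *The facets of $P^\square_{m,n}$ are induced by the inequalities $x_p\ge0$ for $p\in G$, and by the inequalities $\pi x\le1$ for the vertices $\pi$ of $Q_{m,n}$.*

*Proof.* The polytope lies in the nonnegative orthant and contains the origin and all unit vectors. Hence it is full-dimensional, and its facets through the origin are given by $x_p\ge0$. Every other facet has a unique inequality of the form $\pi x\le1$.

Points on the hyperplane $\pi x=1$ are affinely independent exactly when they are linearly independent. So $F^\pi$ is a facet exactly when $mn$ tight rectangles have linearly independent incidence vectors, that is, when $\pi$ is a vertex of $Q_{m,n}$. $\square$

**Lemma 2.** *Every entry of a vertex of $Q_{m,n}$ is a rational number between $-3$ and $1$.*

*Proof.* Only the lower bound needs an argument. At a vertex $\pi$, the incidence vectors of the tight rectangles span $\mathbb R^{m\times n}$, so every pixel $p$ lies in a tight rectangle $R$. The set $R\setminus\{p\}$ is a disjoint union of at most four rectangles: the rows above $p$, the rows below $p$, and the two remaining parts of its row. Hence $1\le\pi_p+4$. $\square$

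We shall construct vertices by prescribing only some of their entries. Call a pixel $p$ *fixed* in an admissible matrix if $\mu_p=0$ for every real matrix $\mu$ that gives weight 0 to all its tight rectangles.

**Lemma 3.** *Let $B_1,\dots,B_r\subseteq G$ be disjoint rectangles such that pixels from different ones never share a side. Let $\pi^i$ be an admissible matrix on $B_i$, for $i=1,\dots,r$. Then some vertex of $Q_{m,n}$ agrees with each $\pi^i$ at all the fixed pixels of $\pi^i$.*

*Proof.* Let $M$ be the sum of the absolute values of all the given entries. Define $\pi$ to be $\pi^i$ on $B_i$ and $-M$ elsewhere. A rectangle either lies within a single $B_i$, or contains a pixel outside all of them and has weight at most 0. So $\pi$ is admissible.

Let $\lambda$ be a vertex of the smallest face of $Q_{m,n}$ containing $\pi$. Every rectangle that is tight for $\pi$ is tight for $\lambda$, so it has weight 0 in $\lambda-\pi$. Hence $\lambda-\pi$ vanishes at the fixed pixels of each $\pi^i$. $\square$

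## 4. Facets of the 2D subarray polytope

### 4.1. Facet-inducing inequalities with integer coefficients and right-hand side 1

The characterization rests on the following property of tight rectangles.

**Lemma 4.** *Let $\pi\in\mathbb Z^{m\times n}$ be admissible, and let $R$ be a tight rectangle. At most one pixel of $R$ lies in no tight rectangle properly contained in $R$.*

*Proof.* Let $p$ and $q$ be distinct pixels of $R$. They differ in their row or in their column, so a horizontal or vertical cut partitions $R$ into rectangles $R'\ni p$ and $R''\ni q$. The weights $\pi(R')$ and $\pi(R'')$ are integers, are at most 1, and add up to 1. Hence one of them equals 1, and so $p$ or $q$ lies in a tight rectangle properly contained in $R$. $\square$

**Theorem 1.** *Let $\pi\in\mathbb Z^{m\times n}$ be such that $\pi x\le1$ is valid for $P^\square_{m,n}$, and let $k$ be the number of covered pixels.*

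*(a) There are an ordering $p_1,\dots,p_k$ of the covered pixels and tight rectangles $R_1,\dots,R_k$ such that $p_i\in R_i\subseteq\{p_1,\dots,p_i\}$ for every $i$.*

*(b) The face $F^\pi$ has dimension $k-1$.*

*(c) The inequality induces a facet if and only if every pixel is covered. Equivalently, increasing any one coefficient by 1 makes it invalid.*

*Proof.* List all the tight rectangles by nondecreasing cardinality. By Lemma 4, each contains at most one pixel that belongs to none of its predecessors. Let $R_1,\dots,R_k$ be, in order, those that contain such a pixel, and let $p_i$ be the new pixel of $R_i$. Every covered pixel is new exactly once, which proves (a).

By (a), the vectors $\chi^{R_1},\dots,\chi^{R_k}$ form a triangular matrix with unit diagonal on the coordinates $p_1,\dots,p_k$. The incidence vector of every tight rectangle vanishes outside these coordinates. Hence the vertices of $F^\pi$ have linear rank $k$. They lie on a hyperplane that misses the origin, and (b) follows, with the convention $\dim\emptyset=-1$.

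The first assertion of (c) is the case $k=mn$ of (b). Since all weights are integers, increasing $\pi_p$ by 1 destroys validity exactly when $p$ lies in a tight rectangle. $\square$

**Corollary 1.** *Every valid inequality $\pi x\le1$ whose coefficients are integers adding up to 1 induces a facet of $P^\square_{m,n}$.*

*Proof.* The whole grid is a tight rectangle. $\square$

Thus (H2) and (H3) can be deleted from [1, Theorem 6], as can the restriction to coefficients in $\{-1,0,1\}$. Once validity is known, Corollary 1 also gives Theorems 3, 4, 5, 8 and 9 and Corollaries 2 and 3 of [1]. We next prove the necessity statement left open there.

**Corollary 2.** *If $\pi\in\{-1,0,1\}^{m\times n}$ and $\pi x\le1$ induces a facet of $P^\square_{m,n}$, then (H3) holds. The list is empty if no coefficient is $-1$.*

*Proof.* All pixels are covered, so they all appear in the ordering of Theorem 1(a). Keep the rectangles $R_i$ with $\pi_{p_i}=-1$. They are tight and cover the negative pixels. The pixel $p_i$ lies in no earlier rectangle. Any other negative pixel of $R_i$ is some $p_j$ with $j<i$, and it lies in the kept rectangle $R_j$. $\square$

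Theorem 1 can be turned into a rule on signs. Call an integer sequence $w$ *separated* if its entries are at most 1 and there is a negative entry between any two entries equal to 1. Call a position $j$ *supported* in $w$ if one of the following holds:

- $w_j=1$;
- $w_j=0$, and on at least one side of $j$ the nearest nonzero entry exists and equals 1;
- $w_j=-1$, and on both sides of $j$ the nearest nonzero entry exists and equals 1.

**Corollary 3.** *For $\pi\in\mathbb Z^{m\times n}$, the inequality $\pi x\le1$ is valid and facet-inducing for $P^\square_{m,n}$ if and only if*

*(a) $w^I$ is separated for every interval $I$ of rows, and*

*(b) for every pixel $(i,j)$, the position $j$ is supported in $w^I$ for some interval $I\ni i$.*

*Proof.* If $w^I$ is not separated, then some interval of its positions has sum at least 2. If it is separated, then an interval with $\ell$ ones has at least $\ell-1$ negative entries, so its sum is at most 1. Thus (a) is equivalent to validity.

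The same count shows that an interval of a separated sequence has sum 1 exactly when its nonzero entries read $1,-1,1,\dots,-1,1$. All positions of such an interval are supported. Conversely, a supported position lies in an interval whose nonzero entries are $(1)$ or $(1,-1,1)$. So, given (a), condition (b) says that every pixel is covered. $\square$

For example, both of the matrices

$$\begin{pmatrix}-1&1&-1\\1&-1&1\\-1&1&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1&-1\\1&-1&1\\-1&1&0\end{pmatrix}$$

satisfy (a). In the first, exactly the four corners are uncovered, so its face has dimension 4. The second has total weight 1 and gives a facet.

**Remark 1.** Lemma 4 uses only one property of rectangles: any two elements of a member of the family can be separated by partitioning that member into two members. Theorem 1 therefore holds, with the same proof, for every family of nonempty subsets of a finite set that has this property and contains the singletons. One example is the family of boxes in an array of any dimension. Another is the family of connected vertex sets of a graph, where two vertices are separated by deleting an edge between them in a spanning tree of the set.

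### 4.2. All facet-inducing inequalities for two rows

The next proposition also follows by duality from the two-row result of Engel [3]. We include a short direct proof.

**Proposition 2.** *Every vertex of $Q_{2,n}$ is integral.*

*Proof.* Denote the three intervals of rows by $1$, $2$ and $12$. For each of them, take real variables $0\le z_I(j)\le 1$ for $0\le j\le n$ and $r_I(j)\ge0$ for $1\le j\le n$. Put $v_I(j)=z_I(j)-z_I(j-1)-r_I(j)$. Let $W$ be the pointed polyhedron given by these bounds and the equations

$$v_1(j)+v_2(j)-v_{12}(j)=0\qquad(j=1,\dots,n).$$

Each column of the coefficient matrix has at most one $1$, at most one $-1$, and no other nonzero entry. The matrix is therefore totally unimodular, and $W$ is integral [7, Chapter 19].

By Lemma 1, $Q_{2,n}$ is the image of $W$ under the integer linear map $\pi_{ij}=v_i(j)$. The preimage of a vertex is a nonempty face of $W$, so it contains an integer point. $\square$

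**Theorem 2.** *A complete and irredundant description of $P^\square_{2,n}$ consists of $x\ge0$ and the inequalities*

$$\sum_{j=1}^n(a_jx_{1j}+b_jx_{2j})\le1$$

*for all $a,b\in\mathbb Z^n$ such that $a$, $b$ and $a+b$ are separated, and every position is supported in $a+b$ or in both $a$ and $b$.*

*Proof.* By Propositions 1 and 2, every facet missing the origin has an integer inequality with right-hand side 1. Corollary 3 identifies these inequalities. Different ones induce different facets, since the polytope is full-dimensional. $\square$

### 4.3. Facet-inducing inequalities with large coefficients

With three rows, the tight rectangles of an admissible matrix can encode a run of the Euclidean algorithm. Denote the intervals of rows by $1,2,3,12,23,123$, and list the coordinates of a state in this order. For real numbers $0\le t,u\le1$, put

$$\sigma(t,u)=(t,0,u,0,0,0).$$

We use the blocks

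$$D(a,b)=\begin{pmatrix}0&a\\1&-1-a-b\\0&b\end{pmatrix},\qquad A(t)=\begin{pmatrix}0&-t&0&t\\1&t-1&1-t&-1\\0&-t&t&-t\end{pmatrix},$$

and the block $B(u)$ obtained from $A(u)$ by exchanging rows 1 and 3. Each block starts with the column $e=(0,1,0)^{\mathsf T}$.

**Lemma 5.** *Let $0\le t,u\le1$. Starting from the state $\sigma(t,u)$, recursion (1) leads*

*(a) through $D(a,b)$ to $\sigma(t+a,u+b)$, if $0\le a\le1-t$ and $0\le b\le1-u$;*

*(b) through $A(t)$ to $\sigma(t,u-t)$, if $t\le u$;*

*(c) through $B(u)$ to $\sigma(t-u,u)$, if $u\le t$.*

*In each case all coordinates stay at most 1, and $s_I(j)=s_I(j-1)+w^I_j$ throughout for $I=1$ and $I=3$.*

*Proof.* The column $e$ leads to $(t,1,u,1,1,1)$. The second column of $D(a,b)$ has the interval sums $(a,-1-a-b,b,-1-b,-1-a,-1)$, which gives (a). For (b), the remaining columns of $A(t)$ act as follows.

| Column | Interval sums | New state |
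|---|---|---|
| 2 | $(-t,\ t-1,\ -t,\ -1,\ -1,\ -1-t)$ | $(0,\ t,\ u-t,\ 0,\ 0,\ 0)$ |
| 3 | $(0,\ 1-t,\ t,\ 1-t,\ 1,\ 1)$ | $(0,\ 1,\ u,\ 1-t,\ 1,\ 1)$ |
| 4 | $(t,\ -1,\ -t,\ t-1,\ -1-t,\ -1)$ | $(t,\ 0,\ u-t,\ 0,\ 0,\ 0)$ |

Case (c) is symmetric. The last assertion can be read from these computations. $\square$

Let $0<\tau\le1$ be a rational number with denominator $q$ in lowest terms. Set $(t_0,u_0)=(\tau,1)$. While $u_i>0$, define

$$\begin{aligned}C_i&=A(t_i),&(t_{i+1},u_{i+1})&=(t_i,\,u_i-t_i)&&\text{if }t_i\le u_i,\\ C_i&=B(u_i),&(t_{i+1},u_{i+1})&=(t_i-u_i,\,u_i)&&\text{if }t_i>u_i.\end{aligned}$$

This is the subtractive Euclidean algorithm on the coprime integers $q\tau$ and $q$. It stops after some number $h\ge1$ of steps at $(t_h,u_h)=(1/q,0)$. Put $C_h=D(1-1/q,1)$. For $c\in\{0,1\}$, form the matrix

$$\Pi(\tau,c)=\big[\,D(0,1-c)\ \ D(\tau,c)\ \ C_0\ \ C_1\ \cdots\ C_h\,\big],$$

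which has three rows and $N=4h+6$ columns.

**Lemma 6.** *The matrix $\Pi(\tau,c)$ is admissible, and it has fixed pixels with the entries $0$, $1$, $\tau$, $-\tau$ and $-1-c-\tau$.*

*Proof.* By Lemma 5, the first two blocks lead from $\sigma(0,0)$ to $\sigma(\tau,1)$, the state before $C_i$ is $\sigma(t_i,u_i)$, and the final state is $\sigma(1,1)$. No coordinate exceeds 1, so the matrix is admissible by Lemma 1.

Moreover, $s_1$ and $s_3$ are the prefix sums of rows 1 and 3, and both rows have total weight 1. Therefore

$$I\times[j+1,N]\ \text{ is tight whenever } I\in\{1,3\}\text{ and }s_I(j)=0. \tag{2}$$

Let $\mu$ give weight 0 to all tight rectangles. In a column equal to $e$, the row intervals $2$, $12$ and $23$ are tight, so $\mu$ vanishes on that column. For $0\le i\le h$, let $\xi_i$ and $\eta_i$ be the sums of $\mu$ along rows 1 and 3, respectively, from the first column of $C_i$ to the end of the matrix. We proceed in three steps.

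*Step 1: the recursion for $(\xi_i,\eta_i)$.* Suppose that $i<h$ and $C_i=A(t_i)$. In this step only, number its columns $1,\dots,4$ and the following column $5$. Columns 1 and 5 equal $e$. The rectangles

$$2\times[1,5],\quad 12\times[1,5],\quad 23\times[1,3],\quad 23\times\{3\},\quad 123\times[3,5]$$

are tight. By (2), so is the part of row 1 from column 3 to the end. Hence

$$\mu(2\times[2,4])=\mu(1\times[2,4])=\mu(23\times\{2\})=\mu(123\times[3,4])=0$$

and $\mu(1\times[3,4])=-\xi_{i+1}$. It follows that $\xi_i=\xi_{i+1}$ and

$$\eta_i-\eta_{i+1}=\mu(3\times[2,4])=\mu(23\times[2,4])=\mu(23\times[3,4])=-\mu(1\times[3,4])=\xi_{i+1}.$$

If $C_i=B(u_i)$, then by symmetry $\eta_i=\eta_{i+1}$ and $\xi_i=\xi_{i+1}+\eta_{i+1}$. In both cases, the linear map that recovers $(t_i,u_i)$ from $(t_{i+1},u_{i+1})$ also recovers $(\xi_i,\eta_i)$ from $(\xi_{i+1},\eta_{i+1})$.

*Step 2: the two ends.* Row 3 of $C_h$ is $(0,1)$, which is tight, so $\eta_h=0$. Since $t_h>0$ and $u_h=0$, we can write $(\xi_h,\eta_h)=\theta(t_h,u_h)$. Step 1 gives $(\xi_0,\eta_0)=\theta(\tau,1)$. Both $3\times[1,4]$ and $3\times[1,N]$ are tight, so $\eta_0=0$. Thus $\theta=0$ and $\xi_0=0$.

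*Step 3: the fixed pixels.* The first column is $e$, which supplies the entries 0 and 1.

By (2), the rectangle $1\times[4,N]$ is tight, so $\mu_{1,4}=-\xi_0=0$. The entry at $(1,4)$ is $\tau$.

The block $C_0=A(\tau)$ occupies columns 5 to 8, and $1\times[7,N]$ is tight by (2). As $\mu_{1,5}=0$, we get $\mu_{1,6}=\xi_0=0$. The entry at $(1,6)$ is $-\tau$.

If $c=1$, then the pixel $(3,4)$ is itself tight. If $c=0$, then $3\times[1,3]$ and $3\times[1,4]$ are tight. In either case $\mu_{3,4}=0$. Since $123\times[3,5]$ is tight and columns 3 and 5 equal $e$, we obtain $\mu_{2,4}=-\mu_{1,4}-\mu_{3,4}=0$. The entry at $(2,4)$ is $-1-c-\tau$. $\square$

**Theorem 3.** *For a finite set $S$ of real numbers, the following are equivalent:*

*(a) for some $m$ and $n$, a facet-inducing inequality $\pi x\le1$ of $P^\square_{m,n}$ has all the elements of $S$ among its coefficients;*

*(b) the same holds with $m=3$;*

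*(c) every element of $S$ is a rational number between $-3$ and $1$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Proposition 1 and Lemma 2. Assume (c). Each nonzero element of $S$ has one of the forms $\tau$, $-\tau$, $-1-\tau$ and $-2-\tau$, with $\tau$ rational and $0<\tau\le1$. By Lemma 6, every element of $S$ is the entry at a fixed pixel of an admissible three-row matrix. Place these matrices side by side, leaving one column between neighbors, and apply Lemma 3. $\square$

Call a facet-inducing inequality $\pi x\le\pi_0$ *primitive* if its coefficients and right-hand side are integers with greatest common divisor 1. If it comes from a vertex $\lambda$ of $Q_{m,n}$, then $\pi=\pi_0\lambda$, and $\pi_0$ is the least common denominator of the entries of $\lambda$. Let $\Delta(m,n)$ be the largest value of $|\pi_p|$ over the primitive facet-inducing inequalities of $P^\square_{m,n}$.

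Proposition 2 and Lemma 2 give $\Delta(2,n)\le3$. In contrast, Lemmas 3 and 6 with $\tau=1/5$ give $\Delta(3,26)\ge5$, which is already outside the range observed in [1]. The following estimate limits the possible growth.

**Lemma 7.** *Let $d=mn$. The determinant of any $d$ incidence vectors of rectangles has absolute value at most $2^d$, and the volume of $P^\square_{m,n}$ is at most $8^d/d!$.*

*Proof.* Define $(Tx)_{ij}=x_{ij}-x_{i+1,j}-x_{i,j+1}+x_{i+1,j+1}$, reading entries outside the grid as 0. The map $T$ is triangular with unit diagonal, so it preserves determinants and volumes. Each vector $T\chi^R$ has at most four nonzero entries, all equal to $\pm1$. Its Euclidean norm is at most 2, and Hadamard's inequality gives the first bound. Also, $TP^\square_{m,n}$ lies in the $\ell_1$-ball of radius 4, whose volume is $8^d/d!$. $\square$

**Theorem 4.** *If $3\le m\le n$ and $n\ge26$, then*

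$$2^{mn/507}\le\Delta(m,n)\le3\cdot2^{mn}.$$

*Proof.* A vertex of $Q_{m,n}$ solves a nonsingular system of $mn$ equations $\lambda(R)=1$. By Cramer's rule and Lemma 7, its least common denominator is at most $2^{mn}$. Lemma 2 now gives the upper bound.

For the lower bound, set

$$k=\Big\lfloor\frac{n-2}{8}\Big\rfloor\ge3,\qquad r=\min\Big\{k,\Big\lfloor\frac{m+1}{4}\Big\rfloor\Big\}\ge1.$$

Let $f_1=f_2=1,\ f_3=2,\dots$ be the Fibonacci numbers. For $j=1,\dots,r$, put

$$q_j=jf_k+f_{k-1},\qquad \tau_j=f_k/q_j.$$

Consecutive Fibonacci numbers are coprime, so $\gcd(f_k,q_j)=1$. Starting from $(f_k,q_j)$, the subtractive algorithm takes $j$ steps to reach $(f_k,f_{k-1})$, another $k-2$ to reach $(1,1)$, and one more to stop. Hence $\Pi(\tau_j,0)$ has $4(j+k)+2\le8k+2\le n$ columns.

Since $4r-1\le m$, we can place $\Pi(\tau_j,0)$ in rows $4j-3$ to $4j-1$, for $j=1,\dots,r$. Lemmas 3 and 6 give a vertex of $Q_{m,n}$ having $1,\tau_1,\dots,\tau_r$ among its entries. In the corresponding primitive inequality, some coefficient equals $\pi_0$, and every $q_j$ divides $\pi_0$.

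We bound $\pi_0$ by a known argument for least common multiples of arithmetic progressions (see Farhi [8]). Taking $r-1$ successive differences of the sequence $1/q_j$ gives

$$\sum_{j=1}^r(-1)^{j-1}\binom{r-1}{j-1}\frac1{q_j}=\frac{(r-1)!\,f_k^{\,r-1}}{q_1\cdots q_r}.$$

The left-hand side becomes an integer when multiplied by $\pi_0$. Since $f_k$ is coprime to every $q_j$, the product $q_1\cdots q_r$ divides $(r-1)!\,\pi_0$. From $q_j\ge jf_k$ we conclude that $\pi_0\ge f_k^{\,r}$.

Finally, $f_k\ge2^{k/3}$ for $k\ge3$, by induction. We also have $k\ge(n-9)/8\ge n/13$ and $\lfloor(m+1)/4\rfloor\ge m/6$, so $r\ge m/13$. Therefore $\pi_0\ge2^{kr/3}\ge2^{mn/507}$. $\square$

### 4.4. The number of facets

The upper bound below adapts Bárány's volume argument for 0/1-polytopes (see [9]).

**Theorem 5.** *For all $m,n\ge1$, the polytope $P^\square_{m,n}$ has at most $8^{mn}+mn$ facets. At least $2^{(n-1)\lceil m/2\rceil}$ of them are induced by integer inequalities with right-hand side 1.*

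*Proof.* Exactly $mn$ facets contain the origin. For every other facet, take its convex hull with the origin. These pyramids have disjoint interiors. Each contains a full-dimensional simplex with integer vertices, and so has volume at least $1/(mn)!$. By Lemma 7 there are at most $8^{mn}$ of them.

For the lower bound, choose in each odd-numbered row a set of positions of odd cardinality. Fill these positions with $1,-1,\dots,-1,1$ from left to right, and the rest of the row with zeros. There are $2^{(n-1)\lceil m/2\rceil}$ choices. Filling the even-numbered rows with $-mn$ gives an admissible integer matrix.

Now increase entries by 1, one at a time, as long as the matrix stays admissible. The process stops, and by Theorem 1(c) it stops at a facet. The odd-numbered rows are tight from the start, so their entries never change. Different choices thus give different facets. $\square$

## 5. Polyhedral computations

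Theorem 1 allows the integer facets with right-hand side 1 to be recognized and generated without rank computations. We count arithmetic operations and comparisons.

**Proposition 3.** *Given $\pi\in\mathbb Z^{m\times n}$, one can decide whether $\pi x\le1$ is valid for $P^\square_{m,n}$, and if so compute $\dim F^\pi$, in $O(m^2n)$ operations.*

*Proof.* Each of the $O(m^2)$ sequences $w^I$ is a row of $\pi$ or is obtained from an earlier sequence by adding a row. A scan in each direction decides whether it is separated and finds its supported positions. By the proof of Corollary 3, the covered pixels of column $j$ are given by the union of the intervals $I$ for which $j$ is supported in $w^I$. This union is found in $O(m^2)$ operations, by keeping the longest such interval for each top row. Theorem 1(b) gives the dimension. $\square$

**Proposition 4.** *Fix $m$. Given $x^*\ge0$, one can maximize $\pi x^*$ over the facet-inducing inequalities $\pi x\le1$ of $P^\square_{m,n}$ with integer $\pi$ in $O(n)$ operations. For $m=2$, this finds a violated facet whenever $x^*\notin P^\square_{2,n}$.*

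*Proof.* Build a digraph with layers $0,\dots,n$, each containing all the 0/1 states. From every state in layer $j-1$, draw an arc for each column in $\{-3,\dots,1\}^m$ that (1) sends to a 0/1 state in layer $j$. By Lemma 1, the paths from the zero state of layer 0 to layer $n$ correspond to the admissible matrices with entries in $\{-3,\dots,1\}$. By Lemma 2, these include all the facets under consideration.

The digraph has $O(n)$ arcs. A longest path computation finds a matrix maximizing $(\pi x^*,\pi(G))$ lexicographically. Since $x^*\ge0$, no entry of this matrix can be increased by 1 without losing admissibility. It therefore induces a facet, by Theorem 1(c). The assertion for $m=2$ follows from Theorem 2. $\square$

## 6. Conclusions

For valid inequalities with integer coefficients and right-hand side 1, facetness is equivalent to a covering condition. This settles the converse of [1, Theorem 6] and, together with nonnegativity, accounts for every facet when there are two rows. From three rows on, large grids have facets with exponentially large coefficients.

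We have not characterized the primitive facets with right-hand side at least 2, even for coefficients in $\{-1,0,1\}$. The proof of Lemma 4 does not extend to them, because a rectangle of weight 2 can split into two rectangles of weight 1. We also leave open the best constants in the exponents of Theorems 4 and 5, and the complexity of the problem in Proposition 4 when $m$ is part of the input.
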